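# Optimal Error Bounds for Free Energy Derivatives from Restraint Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient-based search for a minimum free energy path needs the metric tensor $M$, the mean force $\nabla U$ and their derivatives. Liu et al. [2022] estimate these from one restraint simulation of stiffness $k$ and length $T$. Their error bounds reach $O(1/k+k^2/\sqrt T)$, so accuracy $\epsilon$ is guaranteed only at $T\asymp\epsilon^{-6}$. We show that the same simulation gives all four quantities with error $O(1/k+1/\sqrt T)$, using no additional force evaluation. We then determine the minimax error of estimators that see only positions, for every $k$ and $T$, every order of derivative and every number of collective variables. The upper and lower bounds match up to constants, and the optimal estimator is consistent at fixed stiffness. Our upper bounds are non-asymptotic, need only local mixing, and have no explicit dependence on the number of atoms. Among such bounds, $T\asymp\epsilon^{-2}$ is optimal even when forces are observed.

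## 1 INTRODUCTION

Transitions of a large molecular system are usually described through a few collective variables (CVs). The description rests on the free energy $U$ and a metric tensor $M$. A minimum free energy path is everywhere parallel to $M\nabla U$ [Maragliano et al., 2006].

PathFlow [Liu et al., 2022] finds such a path by gradient descent on the line integral of $\|M\nabla U\|_2$. Each step needs $M$, $\nabla U$, $\nabla M$ and $\nabla^2U$ at points $z$ of the current path. They are estimated from a simulation of length $T$ in which a spring of stiffness $k$ holds the CVs near $z$. Theorem 4.1 of that paper bounds the four errors as in the middle column below.

| Quantity | Liu et al. [2022] | Theorem 4.1 here |
|---|---|---|
| $M$ | $1/k+1/\sqrt T$ | $1/k+1/\sqrt T$ |
| $\nabla U$, $\nabla M$ | $1/k+k/\sqrt T$ | $1/k+1/\sqrt T$ |
| $\nabla^2U$, original estimator | $1/k+k^2/\sqrt T$ | $1/k+\sqrt{k/T}$ |
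| $\nabla^2U$, force estimator | not considered | $1/k+1/\sqrt T$ |

Their bounds suggest that a soft spring leaves a permanent bias and that a stiff spring amplifies the noise. In this paper we determine how much of this trade-off is unavoidable. The contributions are as follows.

- We prove the last column of the table. The time needed for all four quantities drops from $\epsilon^{-6}$ to $\epsilon^{-2}$ (Theorem 4.1).
- We remove the permanent bias. With $N$ CVs and smoothness $s$, derivatives of order $m\ge1$ are estimated from positions alone with error
$$\frac{k^{(m-1)/2}}{\sqrt T}+\big(Tk^{N/2}\big)^{-\frac{s-m}{2s-2+N}}.$$
This is minimax optimal jointly in $k$ and $T$. We also find the optimal rate for $M$ itself (Theorems 4.2 and 4.3).
- We show that adaptive use of several simulations cannot beat the best single spring for derivatives estimated from positions. We also show that forces cannot give a dimension-free rate better than $T^{-1/2}$ (Theorems 4.3 and 4.4).

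## 2 RELATED LITERATURE

**Restraint Dynamics.** The estimators of $M$ and $\nabla U$ and their $O(1/k)$ bias are due to Maragliano et al. [2006]. Liu et al. [2022] extend the analysis to $\nabla M$ and $\nabla^2U$. Umbrella integration uses the same moments of the CVs [Kästner and Thiel, 2005], and Kästner [2012] adds higher moments. In harmonic models it is known that fast relaxation offsets the large variance of the spring force [Zhu and Hummer, 2012, AlRachid et al., 2016]. We prove this cancellation for nonlinear systems. Lee et al. [2026] give non-asymptotic guarantees for umbrella sampling under a conditional log-Sobolev inequality. They estimate global expectations from independent samples in many windows, whereas we estimate derivatives at a point from one trajectory.

**Local Mean Force.** The formula for $\nabla U$ as a conditional average of a projected force is classical [Carter et al., 1989, Lelièvre et al., 2010]. Combined with a rigid constraint, it has no $1/k$ bias and converges at rate $T^{-1/2}$. This requires a different dynamics, and the corresponding formula for $\nabla^2U$ involves second derivatives of the potential. Kernel averages of the projected force are used in adaptive biasing methods [Quesnel et al., 2026].

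**Estimation for Diffusions.** Dalalyan and Reiß [2007] analyze kernel estimators of the drift and invariant density of a reversible diffusion. Amorino and Gloter [2021] prove minimax bounds for invariant densities, including the logarithm in dimension two. At fixed $k$, our exponents are those of this literature with the ambient dimension replaced by $N$. What is new here is the sharp dependence on $k$, and the treatment of marginals and conditional averages along a non-Markovian projection.

**Proof Techniques.** We use the variance bound of Kipnis and Varadhan [1986] and a two-scale argument as in Lelièvre [2009]. Legoll et al. [2017] use conditional Poincaré inequalities in a related way to study effective dynamics. The lower bounds use Le Cam's method [Tsybakov, 2009] and the random signs of Bakhvalov [1959].

## 3 MODEL

Let $V\in C^2(\mathbb R^d)$ have Boltzmann density $p=Z^{-1}e^{-\beta V}$, and let $x\in C^3(\mathbb R^d;\mathbb R^N)$ be the CVs. Under $p$, the density of $x$ is $e^{-\beta U}$. Write $\nu_y$ for the conditional law given $x=y$, and $\bar a(y)=\nu_y(a)$ for the conditional average of an observable $a$. The metric tensor is $M=\bar G$, where $G_{ij}=\nabla x_i\cdot\nabla x_j$.

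### 3.1 RESTRAINT DYNAMICS

Fix $z\in\mathbb R^N$ and put $V_k=V+\frac k2|x-z|^2$. The dynamics
$$dr(t)=-\nabla V_k(r(t))\,dt+\sqrt{2/\beta}\,dw_t \tag{1}$$
is reversible for the probability density $p_k\propto e^{-\beta V_k}$.

Let $B$ be the open ball of radius $R$ around $z$, and let $\Omega=x^{-1}(B)$. Throughout,
$$\sigma:=(\beta k)^{-1/2}\le R,\qquad T\ge2,\qquad r(0)\sim p_k(\,\cdot\mid\Omega).$$
We write $\langle a\rangle=T^{-1}\int_0^Ta(r(t))\,dt$ and $\mathrm{Cov}_T(a,a')=\langle aa'\rangle-\langle a\rangle\langle a'\rangle$.

### 3.2 REGULARITY

Suppose $G$ is invertible on $\Omega$, and define there
$$b_l=\sum_j(G^{-1})_{lj}\nabla x_j,\qquad f_l=b_l\cdot\nabla V-\beta^{-1}\operatorname{div}b_l,\qquad A_la=b_l\cdot\nabla a-\beta f_la.$$
The vector $f$ is the local mean force, and $\bar f=\nabla U$ (Lemma A.1). We set $f=0$ outside $\Omega$.

Fix $L\ge1$. An observable $a:\mathbb R^d\to\mathbb R$ is *$s$-regular* if it is $C^1$ on $\Omega$ and
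$$\operatorname*{ess\,sup}_{y\in B}\nu_y\Big(a^2+\sum_l(A_la)^2\Big)\le L,\qquad \|\bar a\|_{C^s(B)}\le L,\qquad e^{\beta U(z)}\!\int|a|\,p\,dr\le L .$$

**Assumption 3.1.** For an integer $s\ge2$:

1. $G$ is invertible and $|b_l|\le L$ on $\Omega$.
2. $\mathrm{Var}_{\nu_y}(u)\le L\,\nu_y(|\nabla u|^2)$ for almost every $y\in B$ and all $u\in C_c^\infty(\mathbb R^d)$.
3. $\|U-U(z)\|_{C^s(B)}\le L$, and the constant observable $1$ is $s$-regular.

None of these conditions involves $k$, and no mixing is required outside $\Omega$. Liu et al. [2022] state only ergodicity, but their proof also uses smoothness of the marginals and correlation times that stay bounded as $k\to\infty$. Assumption 3.1 replaces those implicit requirements.

**Remark 3.2 (Compact case).** Let $V_0$ and $x$ be smooth, with $e^{-\beta V_0}$ integrable. Suppose that $\{|x-z|\le2R\}$ is compact, that $G$ is invertible on it, and that $\Sigma=x^{-1}(z)$ is nonempty and connected. Put
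$$\mathcal V_s=\{V_0+W:\ W\in C_c^\infty(\Omega),\ \|W\|_{C^s}\le1\}.$$
Ehresmann's theorem says that a proper submersion onto a ball is a trivial bundle. It gives smooth coordinates $r=\Phi(q,y)$, with $q\in\Sigma$, $|y-z|<2R$ and $x(\Phi(q,y))=y$. Hence
$$e^{-\beta U(y)}\bar a(y)=Z^{-1}\int_\Sigma(ae^{-\beta V})(\Phi(q,y))\,J(q,y)\,dq$$
for a smooth $J>0$. For $y\in B$, each $\nu_y$ is therefore comparable to the volume measure of $\Sigma$, which satisfies a Poincaré inequality. We may also differentiate $s$ times under the integral. So Assumption 3.1 holds on all of $\mathcal V_s$ with one constant $L$. After enlarging $L$, any given smooth $p$-integrable observable is $s$-regular, and each $f_l$ is $(s-1)$-regular.

## 4 GRADIENT ESTIMATORS BY RESTRAINT DYNAMICS

Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I_N)$. For a smooth kernel $\kappa$, define
$$\hat\rho_a(y)=\Big\langle a\,\frac{\kappa(x-y)}{\gamma(x-z)}\Big\rangle,\qquad \hat U=-\beta^{-1}\log|\hat\rho_1|,\qquad \hat a=\frac{\hat\rho_a}{\hat\rho_1}. \tag{2}$$
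We estimate $\partial^\alpha U(z)$ by $\partial^\alpha\hat U(z)$ and $\partial^\alpha\bar a(z)$ by $\partial^\alpha\hat a(z)$. If $\hat\rho_1(z)=0$, all estimates are set to zero.

**Gaussian Kernel.** For $\kappa=\gamma$, the ratio in Eq. (2) equals $\exp\{\beta k[(x-z)\cdot(y-z)-|y-z|^2/2]\}$. Differentiating at $y=z$ gives
$$\begin{aligned}\hat M&=\langle G\rangle,&\partial_l\hat M&=\beta k\,\mathrm{Cov}_T(G,x_l),\\ \nabla\hat U&=k\langle z-x\rangle,&\partial^2_{ij}\hat U&=k\delta_{ij}-\beta k^2\,\mathrm{Cov}_T(x_i,x_j).\end{aligned} \tag{3}$$
These are exactly the estimators of Liu et al. [2022]. Since $\nabla U=\bar f$, the Hessian can also be estimated by $\partial_i\hat f_j(z)$, which is
$$\hat H_{ij}=\beta k\,\mathrm{Cov}_T(f_j,x_i). \tag{4}$$
This needs only derivatives of the CVs and the forces $\nabla V(r(t))$ that drive Eq. (1).

**Higher-Order Kernel.** Fix a smooth $K$, compactly supported in the open unit ball, with $\int K=1$ and $\int y^\alpha K=0$ for $1\le|\alpha|<s$. Put $K_h=h^{-N}K(\cdot/h)$. Our second choice is
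$$\kappa=K_h,\qquad h=\min(\sigma,h_*),\qquad h_*=(\sigma^N/T)^{1/(2s-2+N)}. \tag{5}$$

### 4.1 ESTIMATION ERROR

We write $\xi=O_P(\epsilon)$ if for every $\delta\in(0,1)$
$$\mathbb P\big(\min(1,|\xi|)\le C\epsilon\big)\ge1-\delta,$$
where $C$ depends only on $\delta,N,s,\beta,R,L$ and $K$. In particular, $C$ does not depend on $k$, $T$ or $d$.

**Theorem 4.1.** *Let Assumption 3.1 hold with $s=4$, and let all $G_{ij}$ and $f_j$ be $3$-regular. Then the estimators in Eqs. (3) and (4) satisfy, at $z$,*
$$|\hat M-M|+|\nabla\hat U-\nabla U|+|\nabla\hat M-\nabla M|+|\hat H-\nabla^2U|=O_P\Big(\frac1k+\frac1{\sqrt T}\Big),$$
$$|\nabla^2\hat U-\nabla^2U|=O_P\Big(\frac1k+\sqrt{\frac kT}\Big).$$

Where $\|M\nabla U\|_2$ is bounded below, its gradient is a locally Lipschitz function of the four quantities. That gradient is therefore obtained to accuracy $\epsilon$ with $k\asymp\epsilon^{-1}$ and $T\asymp\epsilon^{-2}$.

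The next theorem removes the term $1/k$. Define
$$\mathcal R_m=\frac{k^{(m-1)_+/2}}{\sqrt T}+\big(Tk^{N/2}\big)^{-\frac{s-m}{2s-2+N}}+\mathbf 1_{\{m=0,\,N=2\}}\sqrt{\frac{\log T}{kT}}. \tag{6}$$

**Theorem 4.2.** *Let Assumption 3.1 hold, let $a$ be $s$-regular, and use the kernel in Eq. (5). For $|\alpha|=m\le s-1$,*
$$\partial^\alpha\hat a(z)-\partial^\alpha\bar a(z)=O_P(\mathcal R_m).$$
*If $m\ge1$, then also $\partial^\alpha\hat U(z)-\partial^\alpha U(z)=O_P(\mathcal R_m)$.*

Both theorems are proved in Appendix A. They extend at once to any initial law with bounded density relative to $p_k(\cdot\mid\Omega)$, with constants depending on that bound.

Theorem 4.2 also allows much softer springs. Suppose $s\ge3$ and that $G_{ij}$ and $f_j$ are $(s-1)$-regular. Apply the theorem to these observables with smoothness $s-1$. All four quantities then have error $O_P(T^{-1/2})$ as soon as $k\ge T^{1/(s-2)}$. For smooth systems, an arbitrarily small power of $T$ is enough.

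### 4.2 LOWER BOUNDS

The rate in Eq. (6) is optimal around every system of Remark 3.2.

**Theorem 4.3.** *In the setting of Remark 3.2, let $|\alpha|=m\le s-1$. Let $\theta(V)$ be either $\partial^\alpha U(z)$ with $m\ge1$, or $\partial^\alpha\bar a(z)$ for a fixed smooth $a$ that is not constant on $\Sigma$. There is $c>0$, independent of $k$ and $T$, with the following properties.*

*(a) Every function $\hat\theta$ of the path $(r(t))_{t\le T}$ of Eq. (1) satisfies*
$$\sup_{V\in\mathcal V_s}\mathbb P_V\big(|\hat\theta-\theta(V)|\ge c\min(1,\mathcal R_m)\big)\ge\tfrac13 .$$

*(b) Let $m\ge1$. Allow up to $T+1$ runs of total length at most $T$. Each run adds a smooth nonnegative bias to $V$ and starts from the resulting Gibbs law, possibly conditioned on a set. The bias, the set and the length may depend on earlier runs. Every function $\hat\theta$ of the observed paths satisfies*
$$\sup_{V\in\mathcal V_s}\mathbb P_V\big(|\hat\theta-\theta(V)|\ge c\,T^{-\frac{s-m}{2s-2}}\big)\ge\tfrac13 .$$

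A single spring with $k\asymp T^{1/(s-1)}$ attains the rate in (b). For $s=4$, the Hessian therefore costs $T\asymp\epsilon^{-3}$ from positions, and by Theorem 4.1 the original estimator attains this. The finite-difference scheme of Liu et al. [2022] is also a protocol of type (b). The estimator in Eq. (4) is faster because it reads forces. Forces, however, give no further gain that is uniform in the dimension.

**Theorem 4.4.** *Fix $N,s,\beta,R$ and $1\le|\alpha|\le s-1$. There are $L,c>0$ such that for every $T\ge2$ there is a finite family of systems, in dimension $d=O(T)$, with the following properties.*

*Each system satisfies Assumption 3.1, with $G_{ij}$ $s$-regular and $f_j$ $(s-1)$-regular. For every $k$, any estimator of $\partial^\alpha U(z)$ that sees the path, and the values of $V$ within distance $1$ of it, errs by at least $c/\sqrt T$ with probability at least $1/2$ on some member of the family.*

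Theorems 4.3 and 4.4 are proved in Appendices B and C.

## 5 EXAMPLE: HARMONIC POTENTIAL

Take $d=N=1$, $x(r)=r$, $z=0$ and $V=\omega r^2/2$. Then Eq. (1) is an Ornstein–Uhlenbeck process with rate $\Lambda=k+\omega$ and variance $1/(\beta\Lambda)$. The asymptotic variances of $\sqrt T\langle r\rangle$ and $\sqrt T\langle r^2\rangle$ are $2/(\beta\Lambda^2)$ and $2/(\beta^2\Lambda^3)$. This gives the following values.

| Estimator | Limit as $T\to\infty$ | Asymptotic variance |
|---|---|---|
| $\nabla\hat U$ | $0$ | $2k^2/(\beta\Lambda^2)\le2/\beta$ |
| $\nabla^2\hat U$ | $\omega-\omega^2/\Lambda$ | $2k^4/\Lambda^3\sim2k$ |
| $\hat H$ | $\omega-\omega^2/\Lambda$ | $2\omega^2k^2/\Lambda^3$ |

The spring force has variance of order $k$ but decorrelates in time $1/k$, and the two effects cancel. Both terms of our bound for $\nabla^2\hat U$ are attained in this example.

## 6 CONCLUSION AND PERSPECTIVE

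One restraint simulation of length $\epsilon^{-2}$ supplies every quantity needed for gradient-based path finding. From positions alone, the best possible error is given by Eq. (6). These results concern exact overdamped dynamics and measure cost in simulated time. We have not treated time discretization, underdamped dynamics or data-driven bandwidths.

## A PROOF OF THEOREMS 4.1 AND 4.2

In all appendices we translate the CVs so that $z=0$. We fix a smooth even function $\chi:\mathbb R^N\to[0,1]$, compactly supported in the open unit ball and equal to $1$ on $\{|y|\le1/2\}$.

We use three standard facts about Poincaré constants [Bakry et al., 2014].

- The law $\mathcal N(0,\sigma^2I)$ conditioned on a ball has constant at most $\sigma^2$.
- Multiplying a density by a factor in $[1/C,C]$ multiplies the constant by at most $C^2$.
- The constant of a product measure is the largest constant of its factors.

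Put $\rho=e^{-\beta(U-U(0))}$ and
$$\pi(dr)=e^{\beta U(0)}\gamma(x(r))\,p(r)\,dr.$$
This is a multiple of $p_k$, and its $x$-marginal on $B$ is $\rho\gamma$. On $B$ we have $e^{-\beta L}\le\rho\le e^{\beta L}$. Also $\sigma\le R$, so $\pi(\Omega^c)\le L\sup_{|y|\ge R}\gamma(y)\le C$. Therefore
$$c\le\pi(\Omega)\le\pi(\mathbb R^d)\le C.$$
Let $\mathbb P_\pi$ be the stationary finite path measure with initial measure $\pi$. The law of our trajectory satisfies
$$\mathbb P=\mathbf 1_{\{r(0)\in\Omega\}}\,\mathbb P_\pi/\pi(\Omega)\le C\,\mathbb P_\pi. \tag{7}$$

The first two lemmas prepare the variance bound of Lemma A.3. Lemma A.4 then passes from $\hat\rho_a$ to the estimators.

**Lemma A.1 (Integration by parts).** *Let $a\in C^1(\Omega)$, with $a$ and $A_la$ $p$-integrable on $\Omega$. For $\psi\in C_c^\infty(B)$,*
$$\int a\,(\partial_l\psi)(x)\,p\,dr=-\int\psi(x)\,A_la\;p\,dr.$$
*Thus $\partial_l(\rho\bar a)=\rho\,\overline{A_la}$ weakly on $B$. In particular $\nabla U=\bar f$.*

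*Proof.* Since $b_l\cdot\nabla x_j=\delta_{lj}$,
$$\operatorname{div}\big(\psi(x)\,a\,p\,b_l\big)=\big(a\,(\partial_l\psi)(x)+\psi(x)A_la\big)p.$$
The vector field, extended by zero, is $C^1$ on $\mathbb R^d$. Both it and its divergence are integrable. Testing against cutoffs that tend to $1$, with gradients tending uniformly to $0$, shows that the divergence has integral zero. The last claim is the case $a=1$. □

**Lemma A.2 (Local Poincaré inequality).** *For $u\in C_c^\infty(\mathbb R^d)$, let $u_\Omega$ be its $\pi$-average over $\Omega$. Then $\int_\Omega(u-u_\Omega)^2d\pi\le C\int_\Omega|\nabla u|^2d\pi$.*

*Proof.* Lemma A.1, applied to $u$ and to $1$, gives
$$\partial_l\bar u=\nu_y(b_l\cdot\nabla u)-\beta\,\mathrm{Cov}_{\nu_y}(u,f_l).$$
Regularity of the constant $1$ bounds $\nu_y(|f|^2)$. By Cauchy–Schwarz and Assumption 3.1, $|\nabla\bar u(y)|^2\le C\nu_y(|\nabla u|^2)$. The normalized measure $\rho\gamma\mathbf 1_B$ has Poincaré constant at most $C\sigma^2$. Hence
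$$\int_\Omega(u-u_\Omega)^2d\pi=\int_B\mathrm{Var}_{\nu_y}(u)\,\rho\gamma\,dy+\int_B(\bar u-u_\Omega)^2\rho\gamma\,dy\le(L+C\sigma^2)\int_\Omega|\nabla u|^2d\pi.\qquad\square$$

The next lemma is the main step. It shows that time averaging absorbs one derivative of the kernel. Set $\lambda=\langle\mathbf 1_\Omega\rangle/\pi(\Omega)$, so that $0\le\lambda\le C$.

**Lemma A.3 (Error by finite $T$).** *Let $a$ be regular of any order. Let $\psi=\psi_0+\sum_{l=1}^N\partial_l\psi_l$ with $\psi_0,\dots,\psi_N\in C_c^\infty(B)$, and put $S^2=\sum_{l=0}^N\int\psi_l^2/\gamma\,dy$. Then*
$$\mathbb E\Big(\Big\langle a\,\frac{\psi(x)}{\gamma(x)}\Big\rangle-\lambda\int\psi\,\rho\bar a\,dy\Big)^2\le\frac{CS^2}{T}.$$
*Moreover, $\mathbb P(\lambda\le\eta)\le C\eta$ for every $\eta>0$.*

*Proof.* The quantity inside the square is $\langle g\rangle$, where
$$g=a\,\frac{\psi}{\gamma}(x)-\frac{\int\psi\rho\bar a\,dy}{\pi(\Omega)}\mathbf 1_\Omega\in L^2(\pi).$$
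This function vanishes outside $\Omega$ and has $\pi$-integral zero. Let $u\in C_c^\infty(\mathbb R^d)$ and $v=u-u_\Omega$. Lemma A.1, applied to $av$, gives
$$\int gu\,d\pi=\int av\,\frac\psi\gamma(x)\,d\pi=\int av\,\frac{\psi_0}\gamma(x)\,d\pi-\sum_{l\ge1}\int\frac{\psi_l}\gamma(x)\big(vA_la+a\,b_l\cdot\nabla u\big)d\pi.$$
Conditioning on $x$ shows that, for each $0\le l\le N$,
$$\int\frac{\psi_l^2}{\gamma^2}(x)\Big(a^2+\sum_j(A_ja)^2\Big)d\pi\le C\int\frac{\psi_l^2}{\gamma}\,dy.$$
By Cauchy–Schwarz and Lemma A.2,
$$\Big|\int gu\,d\pi\Big|\le CS\,\|\nabla u\|_{L^2(\pi)}. \tag{8}$$
This extends to the domain of the Dirichlet form of Eq. (1), for which $C_c^\infty$ is a core.

Let $\mathcal L$ and $P_t$ be the generator and the semigroup, let $(\cdot,\cdot)$ be the inner product of $L^2(\pi)$, and put $u_\varepsilon=(\varepsilon-\mathcal L)^{-1}g$. Then $\beta^{-1}\|\nabla u_\varepsilon\|^2\le(g,u_\varepsilon)$, so Eq. (8) gives $(g,u_\varepsilon)\le CS^2$. Reversibility gives $(g,P_tg)\ge0$, and hence
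$$\mathbb E_\pi\langle g\rangle^2=\frac2{T^2}\int_0^T(T-t)(g,P_tg)\,dt\le\frac2T\lim_{\varepsilon\downarrow0}(g,u_\varepsilon)\le\frac{CS^2}T.$$
Eq. (7) proves the first claim.

For the second claim, fix $\zeta>0$ and consider the random set
$$E=\Big\{t\in[0,T]:\ r(t)\in\Omega,\ \int_t^{t+T}\mathbf 1_\Omega(r(t'))\,dt'\le\zeta T\Big\}.$$
Every $t\in E$ satisfies $|E\cap[t,T]|\le\zeta T$. Letting $t$ approach $\inf E$ gives $|E|\le\zeta T$. Integrating under $\mathbb P_\pi$ and using stationarity,
$$\mathbb P_\pi\big(r(0)\in\Omega,\ \langle\mathbf 1_\Omega\rangle\le\zeta\big)\le\zeta\,\pi(\mathbb R^d).$$
Take $\zeta=\eta\,\pi(\Omega)$ and use Eq. (7). □

**Lemma A.4 (Ratios).** *Let $m\le s$ and $\|\bar a\|_{C^m(B)}\le L$. Suppose that*
$$\mathbb E\,\big|\partial^\alpha\hat\rho_a(0)-\lambda\,\partial^\alpha(\rho\bar a)(0)\big|\le C\epsilon\qquad\text{for all }|\alpha|\le m, \tag{9}$$
*and that the same holds with $1$ in place of $a$. Then $\partial^\alpha\hat a(0)$ has error $O_P(\epsilon)$ for $|\alpha|\le m$, and so does $\partial^\alpha\hat U(0)$ for $1\le|\alpha|\le m$.*

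*Proof.* Let $\mathbf j$ be the vector of derivatives of $(\rho,\rho\bar a)$ at $0$ up to order $m$. Let $\hat{\mathbf j}$ be the same vector for $(\hat\rho_1,\hat\rho_a)$. By Markov's inequality and Lemma A.3, with probability at least $1-\delta$ we have both $\lambda\ge c\delta$ and $|\hat{\mathbf j}/\lambda-\mathbf j|\le C\epsilon/\delta^2$.

Each target equals $Q(\mathbf j)$, and its estimator equals $Q(\hat{\mathbf j})$. Here $Q$ is a rational function, homogeneous of degree zero, whose denominator is a power of the first entry. Thus $Q(\hat{\mathbf j})=Q(\hat{\mathbf j}/\lambda)$. Since $\rho(0)=1$ and $|\mathbf j|\le C$, the function $Q$ is $C$-Lipschitz within distance $1/2$ of $\mathbf j$. This settles the case $C\epsilon/\delta^2\le1/2$. In the other case the claim is trivial, because $O_P$ truncates the error at $1$. □

We verify Eq. (9) for the two kernels, using
$$\partial^\alpha\hat\rho_a(0)=(-1)^{|\alpha|}\big\langle a\,(\partial^\alpha\kappa)(x)/\gamma(x)\big\rangle .$$

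### A.1 ERROR OF THE GAUSSIAN KERNEL

Let $m\le2$, let $a$ be $(m+2)$-regular, and let $|\alpha|\le m$. Split $\gamma=\kappa_0+\kappa_1$ with $\kappa_0=\gamma\,\chi(\cdot/R)$.

*Tail.* The function $\kappa_1$ vanishes on $\{|y|\le R/2\}$, so Gaussian decay gives $\|\partial^\alpha\kappa_1\|_\infty\le C\sigma^2$. By Eq. (7),
$$\mathbb E\big|\big\langle a\,(\partial^\alpha\kappa_1)(x)/\gamma(x)\big\rangle\big|\le C\|\partial^\alpha\kappa_1\|_\infty\,e^{\beta U(0)}\!\int|a|\,p\,dr\le C\sigma^2.$$

*Fluctuation.* By the Leibniz rule and scaling, $\int(\partial^{\alpha'}\kappa_0)^2/\gamma\le C\sigma^{-2|\alpha'|}$ for $|\alpha'|\le m$. Apply Lemma A.3 to $\psi=(-1)^{|\alpha|}\partial^\alpha\kappa_0$. If $\alpha=0$, take $\psi_0=\kappa_0$. Otherwise choose $l$ with $\alpha_l\ge1$ and take $\psi_l=(-1)^{|\alpha|}\partial^{\alpha-e_l}\kappa_0$. The other components are zero. In both cases $S\le C\sigma^{-(m-1)_+}$.

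*Bias.* We have $\int\psi\rho\bar a=\int\kappa_0\,\partial^\alpha(\rho\bar a)$. The kernel $\kappa_0$ is even, has mass $1-O(\sigma^2)$, and has second moment at most $N\sigma^2$. By Taylor's formula, the integral equals $\partial^\alpha(\rho\bar a)(0)+O(\sigma^2)$.

Since $\lambda\le C$, Eq. (9) holds with
$$\epsilon=\sigma^2+\sigma^{-(m-1)_+}T^{-1/2}.$$
Lemma A.4 with $m=1$ and $a=G_{ij}$ or $a=f_j$ gives the first bound of Theorem 4.1. With $m=2$ and $a=1$ it gives the second. □

### A.2 ERROR OF THE HIGHER-ORDER KERNEL FOR $m\ge1$

Let $|\alpha|\le m$. The moment conditions on $K$ and Taylor's formula give
$$\Big|\int K_h\,\partial^\alpha(\rho\bar a)\,dy-\partial^\alpha(\rho\bar a)(0)\Big|\le Ch^{s-|\alpha|}\le Ch_*^{s-m}. \tag{10}$$
On $\{|y|\le\sigma\}$ we have $1/\gamma\le C\sigma^N$. Hence $\int(\partial^{\alpha'}K_h)^2/\gamma\le C\sigma^Nh^{-N-2|\alpha'|}$. Decomposing $\psi=(-1)^{|\alpha|}\partial^\alpha K_h$ as in A.1 gives
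$$S\le C\sigma^{N/2}h^{1-m-N/2}.$$
The definition of $h_*$ is equivalent to
$$\sigma^{N/2}h_*^{1-m-N/2}\,T^{-1/2}=h_*^{s-m}. \tag{11}$$
So $S/\sqrt T\le Ch_*^{s-m}$ if $h=h_*$, and $S/\sqrt T\le C\sigma^{1-m}/\sqrt T$ if $h=\sigma$. Thus Eq. (9) holds for $a$ and for $1$ with $\epsilon=\mathcal R_m$, and Lemma A.4 applies.

### A.3 ERROR OF THE HIGHER-ORDER KERNEL FOR $m=0$

Eqs. (10) and (11) remain valid. The kernel now carries no derivative, so we create one. From $\partial_tK_t=-t^{-1}\operatorname{div}(yK_t)$ we get
$$K_h=K_\sigma+\operatorname{div}\Psi,\qquad\Psi(y)=y\int_h^\sigma t^{-N-1}K(y/t)\,dt.$$
The field $\Psi$ is smooth and compactly supported in $\{|y|<\sigma\}$, and $|\Psi(y)|\le C\max(|y|,h)^{1-N}$. Apply Lemma A.3 with $\psi_0=K_\sigma$ and $\psi_l=\Psi_l$. Then
$$S^2\le C+C\sigma^N\!\!\int_{|y|\le\sigma}\!\!\max(|y|,h)^{2-2N}dy\le C+C\begin{cases}\sigma^2,&N=1,\\ \sigma^2\big(1+\log(\sigma/h)\big),&N=2,\\ \sigma^Nh^{2-N},&N\ge3.\end{cases}$$
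For $N=2$, Eq. (5) gives $\log(\sigma/h)\le C\log T$. For $N\ge3$, the last expression equals $\sigma^2$ if $h=\sigma$, and $Th_*^{2s}$ if $h=h_*$. In every case $S/\sqrt T\le C\mathcal R_0$. Lemma A.4 completes the proof of Theorem 4.2. □

## B PROOF OF THEOREM 4.3

Constants in this appendix may depend on $V_0$, $x$ and $a$. We compare $V_0$ with
$$V_1=V_0+W,\qquad W(r)=g(x(r))\,\phi(r),\qquad g\in C_c^\infty(B).$$
Here $\phi=1$ if the target is a derivative of $U$, and $\phi=a$ otherwise. For a small constant $\eta>0$ and a level $\epsilon>0$, each $g$ below satisfies
$$\|g\|_{C^s}\le C\eta,\qquad g(y)=\eta\,\epsilon\,y^\alpha\ \text{ near }0. \tag{12}$$
The first condition gives $V_1\in\mathcal V_s$ when $\eta$ is small.

### B.1 SEPARATION AND DIVERGENCE

If $\phi=1$, then $U_1-U_0-g$ is constant, so the two targets differ by $\alpha!\,\eta\epsilon$.

If $\phi=a$, let $F(y,t)=\nu_y(ae^{-\beta ta})/\nu_y(e^{-\beta ta})$, with $\nu_y$ taken under $V_0$. This function is smooth by Remark 3.2. Write $F(y,t)-F(y,0)=tD(y,t)$ with $D$ smooth. Then
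$$\bar a_1(y)-\bar a_0(y)=g(y)D(y,g(y)),\qquad D(0,0)=-\beta\,\mathrm{Var}_{\nu_0}(a)<0.$$
By the Leibniz rule, the targets differ by $\alpha!\,\eta\epsilon\,D(0,g(0))$. In both cases, for small $\eta$,
$$|\theta(V_1)-\theta(V_0)|\ge c\,\eta\epsilon. \tag{13}$$

Let $\mathbb P_0,\mathbb P_1$ be the two path laws. Their initial laws have density ratio proportional to $e^{-\beta W}$. Hoeffding's lemma bounds the divergence of the initial laws, and Girsanov's theorem gives the rest:
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{\beta^2}2\|W\|_\infty^2+\frac\beta4\,\mathbb E_0\int_0^T|\nabla W(r(t))|^2dt. \tag{14}$$
If the divergence is at most $1/8$, Pinsker's inequality bounds the total variation distance by $1/4$. Every estimator then errs by at least half the separation, with probability at least $3/8$, under one of the two potentials. It therefore suffices to arrange Eq. (12) with divergence at most $C\eta^2$.

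### B.2 ONE RESTRAINT

By Eqs. (7) and (14), it is enough to check Eq. (12) and
$$T\int(g^2+|\nabla g|^2)\,\gamma\,dy\le C\eta^2. \tag{15}$$
We treat the three terms of Eq. (6) in turn.

*First term.* Take $\epsilon=\min(1,\sigma^{-(m-1)_+}T^{-1/2})$ and $g=\eta\epsilon\,y^\alpha\chi(y/R)$. Then Eq. (12) holds. Also $g^2+|\nabla g|^2\le C\eta^2\epsilon^2|y|^{2(m-1)_+}$, which gives Eq. (15).

*Second term.* Suppose $h_*\le\sigma$. Take $\epsilon=h_*^{s-m}$ and $g=\eta\epsilon\,y^\alpha\chi(y/h_*)$. Scaling gives Eq. (12). Since $\gamma\le C\sigma^{-N}$, the left side of Eq. (15) is at most $C\eta^2T\sigma^{-N}h_*^{2s-2+N}=C\eta^2$.

If $h_*>\sigma$, the second term is dominated by the first. For $m+N/2\ge1$, Eq. (11) gives $h_*^{s-m}\le\sigma^{1-m}T^{-1/2}$. In the remaining case $m=0$, $N=1$, we have $h_*^s=(\sigma/T)^{s/(2s-1)}\le CT^{-1/2}$.

*Third term.* Let $m=0$ and $N=2$. We may assume $\sigma^2\log T\ge1$, since otherwise the first term dominates. Put $n=\lceil(\log_2T)/(4s)\rceil$ and
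$$g(y)=\frac{\eta\sigma}{\sqrt{Tn}}\sum_{j=1}^n\chi(2^jy/\sigma).$$
Near $0$ this equals $\eta\epsilon$, with $\epsilon=\sigma\sqrt{n/T}\asymp\sqrt{\log T/(kT)}$. Moreover,
$$\|g\|_{C^s}\le C\eta\,\sigma^{1-s}2^{ns}T^{-1/2}\le C\eta\,(\log T)^{(s-1)/2}T^{-1/4}\le C\eta.$$
The gradients of the summands live on disjoint annuli, and in dimension two they all have the same $L^2$ norm. The $L^2$ norms of the summands themselves add up to at most $C\sigma$. Thus $\int(g^2+|\nabla g|^2)\,dy\le C\eta^2\sigma^2/T$. Since $\gamma\le C\sigma^{-2}$, Eq. (15) follows.

Choosing the largest of the applicable levels $\epsilon$ proves part (a).

### B.3 ADAPTIVE PROTOCOLS

Take $\ell=RT^{-1/(2s-2)}$, $\epsilon=\ell^{s-m}$ and $g=\eta\epsilon\,y^\alpha\chi(y/\ell)$. Then Eq. (12) holds, and
$$\|W\|_\infty+\|\nabla W\|_\infty\le C\eta\,\ell^{s-1}\le C\eta/\sqrt T.$$
Given the earlier runs, the next run has the same bias, conditioning set and length under both potentials. So Eq. (14) applies to it, with its own length. By the chain rule, the total divergence is at most
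$$(T+1)\frac{\beta^2}2\|W\|_\infty^2+\frac\beta4T\|\nabla W\|_\infty^2\le C\eta^2.$$
Together with Eq. (13), this proves part (b). □

## C PROOF OF THEOREM 4.4

We hide independent signs in $n\asymp T$ rarely visited regions. Here $n=\lceil C_1T\rceil$, with $C_1\ge1$ chosen at the end. The constants $C$ below do not depend on $C_1$.

### C.1 CONSTRUCTION

Let $v(u)=\sqrt{1+u^2}$, and let $\mu\propto e^{-\beta v}$ be a probability measure on $\mathbb R$. It satisfies a Poincaré inequality, being a bounded perturbation of the two-sided exponential law.

Fix a nonzero smooth $\phi:\mathbb R\to[0,1]$ supported in $(1,2)$. Put $\ell=\beta^{-1}\log n$ and $\phi_n=\phi(\cdot-\ell)$. Then
$$\tau:=\mu(\phi_n)\asymp1/n,\qquad\mu([\ell-1,\infty))\le C/n.$$
Let $r=(y,q)\in\mathbb R^N\times\mathbb R^n$, $x(r)=y$ and $g(y)=y^\alpha\chi(y/R)$. For $\xi\in\{\pm1\}^n$, define
$$V_\xi=\frac{|y|^2}2+\sum_iv(q_i)+W_\xi,\qquad W_\xi=g(y)\sum_i\xi_i\phi_n(q_i).$$
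The functions $Z_\pm(y)=\mu(e^{\mp\beta g(y)\phi_n})$ satisfy $\|\log Z_\pm\|_{C^s}\le C/n$, and
$$U_\xi(y)=\frac{|y|^2}2-\beta^{-1}\sum_i\log Z_{\xi_i}(y)+\text{const}.$$
The sum is bounded in $C^s$, so the normalizing constant is bounded as well. This bounds $\|U_\xi-U_\xi(0)\|_{C^s(B)}$ and $e^{\beta U_\xi(0)}$.

We have $G=I$ and $b_l=e_l$. Each $\nu_y$ is a product of bounded perturbations of $\mu$, so its Poincaré constant is bounded. Under $\nu_y$, the variable $Y=\sum_i\phi_n(q_i)$ is a sum of independent $[0,1]$-valued variables with bounded total mean. Hence $\nu_y(e^Y)\le C$. On $\Omega$ we have $|f_j|+|A_lf_j|\le C(1+Y)^2$, and $\bar f_j=\partial_jU_\xi$. All the stated regularity conditions therefore hold with $L$ independent of $n$ and $\xi$.

Finally, $-\beta^{-1}\log Z_\pm$ equals $\pm\tau g$ plus $g^2$ times a smooth function. Since $g^2$ vanishes at $0$ to order $2|\alpha|>|\alpha|$,
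$$\partial^\alpha U_\xi(0)=\partial^\alpha\big(|y|^2/2\big)\big|_{y=0}+\alpha!\,\tau\sum_i\xi_i. \tag{16}$$

### C.2 MOST SIGNS ARE NEVER SEEN

Let $I=\{i:\max_{t\le T}q_i(t)\ge\ell\}$. The law of $q_i(0)$ is at most $C\mu$. Until it reaches $[\ell,\infty)$, the coordinate $q_i$ follows the autonomous diffusion with generator $\mathcal L_0=\beta^{-1}\partial^2-v'\partial$ and invariant law $\mu$.

Let $\psi$ be a translate of a fixed smooth step, equal to $0$ below $\ell-1$ and to $1$ above $\ell$. Apply Dynkin's formula to the stationary autonomous diffusion, stopped on reaching $[\ell,\infty)$. This gives
$$\mathbb P_\xi(i\in I)\le C\big(\mu(\psi)+T\mu(|\mathcal L_0\psi|)\big)\le CT/n.$$
For large $C_1$, Markov's inequality yields $\mathbb P_\xi(|I|>n/2)\le1/4$.

### C.3 ERROR OF AN ARBITRARY ESTIMATOR

Draw $\xi$ uniformly. Reveal the path and the signs $(\xi_i)_{i\in I}$. These data determine $V_\xi$ within distance $1$ of the path.

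Take as reference the restraint dynamics with $W_\xi$ removed. The likelihood of the path is the Girsanov factor times $e^{-\beta W_\xi(r(0))}/Z(\xi)$, where
$$Z(\xi)=\mathbb E_{\rm ref}\prod_iZ_{\xi_i}(y(0))\in[1/C,C].$$
For $i\notin I$, the term $g(y)\phi_n(q_i)$ and its gradient vanish along the whole path. So the likelihood depends on $(\xi_i)_{i\notin I}$ only through $Z(\xi)$. The posterior law of these signs therefore has density at most $C$ relative to the uniform law.

On the event $|I|\le n/2$, each value of $\sum_{i\notin I}\xi_i$ thus has posterior probability at most $C/\sqrt n$. By Eq. (16), at most $1+Ccn/\sqrt T$ of these values put the target within $c/\sqrt T$ of a given estimate. The posterior probability of such accuracy is at most
$$C/\sqrt n+Cc\sqrt{n/T}.$$
This is at most $1/4$ if we first take $C_1$ large and then $c$ small.

Averaged over $\xi$, the error is therefore at least $c/\sqrt T$ with probability at least $1/2$. The same holds for at least one $\xi$. □
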